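\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\begproof{\noindent{\bf Proof: }}
\def\finproof{\par\rightline{\vrule height5pt width5pt depth0pt}\medskip}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\step#1{\medskip\noindent\textbf{#1}}

\begin{document}

\centerline{{\huge Undecidability of Consensus Finding}}
\centerline{{\huge for Nearest-Neighbor Flocks}}
\centerline{{\huge in Three Dimensions}}
\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the topological Cucker--Smale model in $\R^3$, in which every agent aligns its velocity with those of its $k$ nearest neighbors, taken with equal weights. For every $k\ge2$ we find a number $N$ such that no algorithm can decide, from rational initial positions and velocities, whether $N$ agents reach a velocity consensus. It is also undecidable whether they stay at bounded distances from each other. The initial data that we use are special, and each generates a unique solution, however ties between neighbors are broken. The construction also yields flocks that stay bounded and align, but do so no faster than $1/t$ and never settle into a limiting shape.
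\end{abstract}

\section{Introduction}

Most results on consensus in directed networks with switching topologies are conditional. They assume that the communication graph is connected often enough and conclude that the agents agree in the limit \cite{Moreau,RenBeard}. In models of collective motion, however, the graph is produced by the motion of the agents. The question one would really like to answer is then which \emph{initial data} lead to consensus.

A basic example is the topological version of the Cucker--Smale model \cite{CS}, introduced by Haskovec \cite{H13} after the observation that a starling interacts with a fixed number of neighbors, about six or seven \cite{Ballerini}. In \cite{H13}, and for general switching networks in the note \cite{H14}, he proposes that an infinite time spent in a strongly connected topology suffices for consensus. He remarks in \cite{H13} that this hypothesis may be hard to verify. Both papers describe the consensus as emergent, because the weights are unbalanced and no conserved mean predicts the outcome. Sufficient conditions for topological flocking in terms of the initial datum or the number of neighbors were later obtained in \cite{Martin,CuckerDong}. For the first-order nearest-neighbor model, see \cite{CFPR,RossiFrasca}.

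More is known about prediction in related models. In the metric Cucker--Smale model on the line, the final clusters are explicitly determined by the initial datum \cite{HKPZ}. For a discrete-time flocking model with symmetric metric interactions, Chazelle \cite{ChazelleFlock} proved that the network always stabilizes, although the time needed can be a tower of twos. Blondel and Olshevsky \cite{BO} showed that consensus under arbitrary switching among finitely many stochastic matrices is decidable, but NP-hard. On the negative side, Hegselmann--Krause systems with heterogeneous agents need not converge \cite{ET,HOW}. Averaging systems can even simulate Turing machines if one is free to design the communication rule \cite{ChazelleInfl}.

In this paper we show that the question has no algorithmic answer for the $k$-nearest-neighbor rule itself, with identical agents in $\R^3$ and any $k\ge2$. The number of agents is fixed, and the whole computation is encoded in their initial positions and velocities. To our knowledge, no undecidability result was previously known for this model.

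The main obstacle is that the model dissipates. A group of agents that listens to nobody else soon flies at a constant velocity, so it eventually leaves the flock or is stopped by it. A bounded flock that keeps changing its shape must therefore create such groups again and again, at smaller and smaller speeds. We build eight of them, which take turns in driving the flock. While one is running, it pulls back an earlier one, lowers the speed of another, and launches a third. The resulting motion drives a counter machine.

Several ingredients have precedents. Simulating machines by dynamical systems is the theme of \cite{Moore}. Storing a counter $c$ as a multiple of $2^{-c}$ is standard for hybrid automata \cite{HKPV}, and computing with rods and couplings is in the spirit of \cite{ReifSun}. Integrating the velocity equation once is the device used in \cite{HKPZ} for the metric model. We do not use the consensus criteria of \cite{H13,H14}.

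\section{Problem statement}

Fix $k\ge2$. The positions $x_i\in\R^3$ and velocities $v_i\in\R^3$ of $N>k$ agents obey
\begin{equation}\label{model}
\dot x_i=v_i,\qquad \dot v_i=\sum_{j\ne i}g_{ij}(t)(v_j-v_i),
\end{equation}
where $g_{ij}=1/k$ if $j$ is one of the $k$ agents nearest to $i$, and $g_{ij}=0$ otherwise. We say that $i$ \emph{listens} to $j$ if $g_{ij}>0$. Away from ties, this is the model of \cite{H13} with equal weights on the first $k$ ranks. At a tie we keep the normalization $\sum_jg_{ij}=1$ and allow any way of resolving it.

\begin{defin}\label{def:sol}
A solution is a locally absolutely continuous curve that satisfies \eqref{model} almost everywhere, with measurable weights such that $0\le g_{ij}\le1/k$, $\sum_{j\ne i}g_{ij}=1$, and $g_{ij}=1/k$ whenever $j\ne i$ is strictly closer to $i$ than some agent to which $i$ listens.
\end{defin}

This covers Carath\'eodory solutions under any tie-breaking rule, as well as Filippov and Krasovskii solutions. The admissible weights form a nonempty compact convex set that depends upper semicontinuously on the positions. Hence global solutions exist for every datum \cite{AC}. The convex hull of the velocities never grows.

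A solution reaches \emph{consensus} if all the $v_i$ converge to one limit. It is \emph{cohesive} if $\sup_t\max_{i,j}|x_i-x_j|<\infty$. We need one elementary fact.

\begin{lemma}\label{lem:bounded}
If all positions stay bounded, then all velocities tend to zero.
\end{lemma}

\begproof
Consider one coordinate. The function $M=\max_iv_i$ decreases to a limit $M_\infty$. If $v_i(t)=M(t)$, then $\dot v_i\le M-v_i$ gives
\[
v_i(s)\ge M(s)-e^{t-s}\bigl(M(s)-M(t)\bigr)\qquad\text{for } s<t.
\]
For fixed $T$ and $t\to\infty$, this agent therefore advances by at least $TM_\infty-o(1)$ during $[t-T,t]$. Since $T$ is arbitrary, $M_\infty\le0$. In the same way, the limit of $\min_iv_i$ is nonnegative.
\finproof

A \emph{two-counter machine} has finitely many states and two counters with values in $\N=\{0,1,\dots\}$. In one step it either increments a counter, or tests a counter for zero and decrements it if it is positive. It then changes its state according to the result. By Minsky's theorem \cite[Chapter 14]{Minsky}, there is such a machine for which the set
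\[
\mathcal H=\{I\in\N:\ \text{the machine halts when started with counters }(I,0)\}
\]
is recursively enumerable but not decidable. We fix this machine, and let it idle forever once it has halted.

\section{Main result}

\begin{theorem}\label{thm:main}
For every $k\ge2$ there exist $N\in\N$ and an algorithm that assigns to each $I\in\N$ a rational initial datum for $N$ agents in $\R^3$ with the following properties. The solution in the sense of Definition \ref{def:sol} is unique, and:
\begin{itemize}
\item[(a)] If $I\notin\mathcal H$, all positions stay bounded and all velocities tend to zero. Moreover, $\max_{i,j}|v_i(t)-v_j(t)|\ge c_I/(1+t)$ with $c_I>0$, and some relative position $x_i-x_j$ has no limit.
\item[(b)] If $I\in\mathcal H$, one agent is always at rest, while the velocity of another converges to a nonzero limit.
\end{itemize}
In particular, consensus and cohesion are both undecidable for these $k$ and $N$.
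\end{theorem}

\begproof
Steps 1--3 describe a network of agents and its initial state. Step 4 shows that the nearest-neighbor rule produces this network. Steps 5--8 analyze the motion.

\step{Step 1: Rods, gates and cells.}
All initial velocities will be parallel to $e_3$, so they remain parallel to $e_3$. The agents are grouped into \emph{sites}. The agents of site $i$ share the position $\bar x_i+\lambda z_i(t)e_3$, where $\bar x_i$ is a fixed base point and $\lambda>0$ is small. We call $z_i$ the \emph{signal} of the site.

A site is either \emph{single}, with $n_i=1$ agent, or \emph{multiple}, with $n_i=k-1$ agents. Each site listens to two other sites, and exactly one of the three is multiple. The $k$ neighbors of an agent are the other agents of these three sites. As long as site $i$ listens to the same two sites $j$, integrating \eqref{model} gives
\begin{equation}\label{first}
k\dot z_i=\sum_jn_j(z_j-z_i)+b_i
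\end{equation}
with a constant $b_i$. Given the initial signals, prescribing the $b_i$ amounts to prescribing the initial velocities.

A \emph{rod} is a sequence of sites $0,\dots,\ell$. Each inner site listens to the two adjacent ones. The \emph{tip} $\ell$ listens to $\ell-1$ and $\ell-2$. The \emph{head} $0$ listens to site $1$ and to an outside site, the \emph{source}, whose signal we denote by $u$. We take $b_i=0$ for $i\ge1$. We choose $b_0$ so that its effect in \eqref{first} is to replace $u$ by $u+c$, for a prescribed \emph{shift} $c$. Shifts are zero unless specified.

The matrix of \eqref{first} on a rod generates a Markov chain that is eventually absorbed at the source. It is therefore invertible, and its exponential is nonnegative and decays exponentially. This has two consequences, with constants depending only on the rod.
\begin{itemize}
\item[(R1)] At every time, $|z_i-u-c|\le\mathrm{const}\cdot\max_{0\le j\le\ell}|\dot z_j|$.
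\item[(R2)] While $\dot u$ stays in an interval, the distances of the $\dot z_i$ from that interval decay exponentially.
\end{itemize}

Our network consists of \emph{nodes} and \emph{wires}. Each node contains a rod, called its \emph{bar}, and the signal of the head of the bar is the \emph{output} of the node. A wire is a rod whose source lies on a bar and whose tip is an input of another node. There are three kinds of nodes.

The \emph{ground} is a bar with a tip at both ends and no source. Its signals are identically zero.

A \emph{gate} has two inputs $u_1,u_2$. The source of its bar is the smaller input for a min gate, and the larger one for a max gate. Since $\dot u_1=\dot u_2$ almost everywhere on $\{u_1=u_2\}$, the velocity of the source is almost everywhere the derivative of $u=\min(u_1,u_2)$, respectively $u=\max(u_1,u_2)$. Hence \eqref{first} holds with this $u$, and $b_0$ does not change at the switches.

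A \emph{cell} has three inputs, whose signals we write as $r$, $p$ and $q+15$. The source of its bar is a multiple site, the \emph{clutch}, with signal $y$. All three inputs are single. Put
\[
\Phi=2y-p-q-15.
\]
The clutch always listens to the first input. It listens to the second when $\Phi<0$, and we then call it \emph{disengaged}. It listens to the third when $\Phi>0$, and we then call it \emph{engaged}. By \eqref{first}, the quantities $X$ and $X'$ below are constant in the respective state:
\begin{equation}\label{clutch}
\begin{array}{lll}
\text{disengaged:}& X=k\dot y+2y-r-p,& \Phi=X+r-q-15-k\dot y,\\[2pt]
\text{engaged:}& X'=k\dot y+2y-r-q,& \Phi=X'+r-p-15-k\dot y.
\end{array}
\end{equation}
At a switch, $X=X'+q-p$. We call $X$ the \emph{value} of the cell.

The network comes with a mirror copy, whose signals are the negatives of the original ones. A wire may have its source in either copy. Consequently, a tree of gates can realize any \emph{formula} built with $\min$ and $\max$ from constants and from terms $\pm(\text{output})+\text{constant}$.

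A small number $V$ will bound all $|\dot z_i|$ initially, and hence forever. We write $\approx$, $\lesssim$, $\gtrsim$ for relations that hold up to an error $O(V)$, with a constant independent of time and of $I$. By (R1), a tree of gates computes its formula up to such an error. The output of a disengaged cell is $\approx(X+r+p)/2$.

\step{Step 2: The network.}
There are nine \emph{motors}, indexed by $a\in\Z_8\cup\{*\}$. Motor $a$ has a \emph{speed cell} with output $Y_a$, a \emph{stop cell} with output $Z_a$, and two gates computing
\[
P_a=\max(0,Z_a-1),\qquad m_a=\min(P_a,Y_a).
\]
There are also finitely many \emph{memory cells}. The inputs of every cell have the form
\begin{equation}\label{inputs}
p=w,\qquad r=\max(w,\rho),\qquad q=\max(w,\sigma),
\end{equation}
with one gate for $r$ and one for $q$. The \emph{carrier} $w$ is $0$ for a memory cell, $m_a$ for the speed cell of motor $a$, and $m_*$ for the stop cell of motor $*$. For the stop cell of motor $a\in\Z_8$ it is
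\begin{multline}\label{carrier}
w_a=\max\Bigl\{0,\ \min\bigl\{S-4,\ \max(m_{a-1},m_a,m_{a+1})-2,\\
S-2-m_{a+2},\ S-2-m_{a+3}\bigr\}\Bigr\}.
\end{multline}

Each motor $a\in\Z_8$ has a list of at most $K$ \emph{instructions}, and $S=100(K+2)$. An instruction is addressed to one cell. It has an \emph{operand} $f$, which is a formula in the outputs of memory cells other than the addressed cell. It also has one of the three profiles
\begin{align*}
\sigma_{\rm add}(s)&=\min(s-40,\,100-s),\\
\sigma_{\rm halve}(s)&=\max\{\min(s,\,39-s),\ \min(s-50,\,2,\,100-s)\},\\
\sigma_{\rm double}(s)&=\sigma_{\rm halve}(100-s).
\end{align*}
For the $\nu$-th instruction in list $a$, with profile $\sigma_\bullet$, put $s=m_a-100\nu$ and form the two signals
\begin{equation}\label{strokes}
\min(s-20,\,80-s,\,50-m_{a+1}),\qquad
\min\{\min(\sigma_\bullet(s),\,50-m_{a+1}),\ f\}.
\end{equation}
The signals $\rho$ and $\sigma$ in \eqref{inputs} are the maxima of the first and of the second expression, respectively, over all instructions addressed to the cell.

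We shall see that an instruction acts on the value $X$ as follows, up to a small error, when $s$ runs from $0$ to $100$.
\begin{itemize}
\item \emph{Add}, with $0\le f\le10$ and $X,X+f\in[-1,11]$, replaces $X$ by $X+f$.
\item \emph{Halve}, with $f=20$ and $X\in[-1,11]$, replaces $X$ by $X/2$.
\item \emph{Halve} and \emph{double} can also be conditional. If $|f-5|\le1/20$, they replace $X$ by $X/2$ and $2X$, respectively. If $|f|\le1/20$, they are skipped. Here the old and the new value must lie in $[0,2.2]$.
\end{itemize}

\step{Step 3: The program and the initial datum.}
The memory consists of a \emph{master cell}, two counters and finitely many bits. A counter with content $c$ has the value $2^{1-c}$, up to a relative error $1/10$. A bit has the value $0$ or $10$, up to an error $1/10$. Outside its own instructions, a memory cell has output $\approx X/2$.

To \emph{reset} a cell, halve it ten times. A Boolean function of bits is given by a formula $\psi$ in their outputs, with negation $y\mapsto5-y$. To assign this function to another cell, reset that cell and add $\max(0,\min(\psi-1,2))$ five times. To record whether a counter with output $y$ has content zero, reset a bit and add $\max(0,\min(y-\frac58,\frac14))$ forty times.

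One step of the machine consists of the following instructions. Record the two zero tests. Assign to auxiliary bits the next state and the commands for the counters. Halve each counter on the condition that it is to be incremented, and double it on the condition that it is to be decremented. Finally, copy the next state to the state bits.

Let $\alpha=2^{-J}$. List $a$ reads:
\begin{enumerate}
\item Reset the stop cell of motor $a-3$.
\item Add $10$ to the stop cell of motor $a+2$.
\item Halve the master cell $J$ times.
\item Halve the speed cell of motor $a+4$ a total of $9J$ times, then add to it the output of the master cell.
\end{enumerate}
List $0$ continues:
\begin{enumerate}\setcounter{enumi}{4}
\item Treat the speed cell of motor $*$ as in item 4.
\item Perform one step of the machine.
\item Assign the bit ``the machine has halted'' to the stop cell of motor $*$.
\end{enumerate}
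Thus $K=19J+O(1)$. We put $\eta=10^{-4}$ and fix $J$ so large that
\begin{equation}\label{alpha}
30\,\alpha S\le\eta .
\end{equation}

We now specify the initial state. Let $V=2^{-I}V_0$, with a small rational $V_0>0$, and let $E_n=\alpha^{n+4}V$ for $-4\le n\le3$. All clutches are disengaged, and the values are as follows.
\begin{itemize}
\item The speed cell of motor $n\bmod8$ has the value $X_n=E_n/2$, for $-4\le n\le3$. That of motor $*$ has the value $E_{-4}/2$.
\item The stop cells of motors $2,3,4,*$ have the value $0$, and the other stop cells have the value $10$.
\item The master cell has the value $E_3$. The counters and bits represent exactly the initial configuration of the machine with input $I$.
\end{itemize}
Give the bars of $m_6$ and $m_7$ the signal $S-1$, and the bars of all other $m_a$ the signal $0$. Give every clutch the signal $(X+r+p)/2$, and every remaining rod the constant signal $u+c$. This is not circular, because $r$ and $p$ depend only on the $m_a$.

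Define the velocities by \eqref{first}. They vanish except at the heads of the gates $m_a$ and their mirror images. There $P_a\ge m_a$ and $Y_a=m_a+X/2$, so the speed is at most $V$. All these numbers are rational and computable from $I$.

\step{Step 4: Realization in space.}
Relative to the origin of a node, we choose the base points as follows.
\begin{itemize}
\item The bar of a gate has the sites $(4j,0,0)$, $j=0,1,\dots$. The input tips are at $(\pm3,4,4)$ for a min gate and at $(\pm3,4,-4)$ for a max gate.
\item The ground is such a bar, with its first site moved to $(3,0,0)$.
\item The clutch of a cell is at the origin, and its bar has the sites $(4j,-7,0)$. The tips for $r,p,q$ are at $(-6,0,0)$, $(-3,4,-4)$, $(3,4,4)$.
\end{itemize}
In every rod, the last two gaps before a tip have lengths $4$ and $1$. Traced back from its tip, each input wire runs in the direction $e_2$. The wire for $r$ first passes through $(-7,0,0)$ and $(-11,0,0)$. Outgoing wires have as their sources distinct sites of the bar numbered $7,10,13,\dots$. Their heads are displaced from the sources by $6e_2$, and they also run in the direction $e_2$.

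Each bar continues for at least five sites beyond the last source. The bar of a speed cell, which feeds just one wire, then turns in the direction $-e_2$ and has $L$ sites in total. These \emph{long bars} are congruent, and changing $L$ affects nothing else.

Place the nodes along the positive $e_1$-axis, so that their ranges of first coordinates are at least $100$ away from each other and from zero. Then raise by $200e_3$ the eight nodes of motor $*$, namely its two gates, its two cells and their four gates in \eqref{inputs}. These nodes and the wires between them form the \emph{pod}. The mirror copy of the network is its image under the isometry $(x^1,x^2,x^3)\mapsto(-x^1,x^2,-x^3)$.

The wire segments parallel to $e_2$ now have first coordinates at least $6$ apart. Give each wire with its tip in the original copy its own plane $x^2\in\{100,200,\dots\}$. In this plane, join its two segments by a path parallel to $e_3$, $e_1$ and $e_3$ in turn. The middle part of the path lies at $x^3=300$ for wires of the pod, and at $x^3=100$ otherwise. Distinct wires, including the mirror wires, then stay at least $6$ apart. Put sites at the corners, and subdivide the long segments into rational gaps of length between $4$ and $4.5$.

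The distances between base points can now be read off.
\begin{center}
\begin{tabular}{l|l|l}
site & intended neighbors & all other sites\\\hline
inner site of a rod & $\le4.5$ & $\ge5$\\
tip & $1$ and $5$ & $\ge\sqrt{33}$\\
head of a wire & $\le4.5$ and $6$ & $\ge\sqrt{52}$\\
head of the bar of a cell & $4$ and $7$ & $\ge8$\\
head of a gate & $4$, and two tips at $\sqrt{41}$ & $\ge\sqrt{50}$\\
clutch & $6$, and two tips at $\sqrt{41}$ & $\ge7$
\end{tabular}
\end{center}
Given a bound $B$ on the signals, these strict separations persist for small rational $\lambda$. The two tips at distance $\sqrt{41}$ have the same transverse distance from the site that chooses between them, so the third coordinate decides. A min gate chooses the lower tip and a max gate the higher one. A clutch chooses $p$ exactly when $y-p<q+15-y$. These are the rules of Step 1.

The same holds if the pod is, in addition, translated by any nonnegative multiple of $e_3$, and its mirror image in the opposite direction. Indeed, the base points of the pod have $x^3\ge196$, and all other base points have $x^3\le196$. The translation therefore does not decrease any distance between the two sets. No wire leaves the pod, and every wire that enters it ends at a max gate, whose head stays above both tips.

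It remains to choose the multiple sites. We take the clutches, the sites $0,3,6,\dots$ on the bars of gates and of the ground, and the sites $2,5,8,\dots$ on the bars of cells. The sources of wires are then single. On a wire we take every third site, starting with site $0$ or site $1$, in such a way that the tip is single.

We also obtain local uniqueness. Suppose that at some time the signals are strictly within the bounds just described, and that
\begin{equation}\label{regular}
(\Phi,\dot\Phi)\ne(0,0)\quad\text{for every clutch.}
\end{equation}
Since $\Phi$ is $C^1$, its sign just after this time is the same for all continuations, and for all agents of the clutch. Two agents of one site have the same outside neighbors, up to the harmless ties at gates. Their velocity difference thus solves a homogeneous linear equation, and they stay together. The signals solve a single Lipschitz system of the form \eqref{first}. So the solution is unique, and hence mirror symmetric, as long as the bounds and \eqref{regular} hold. We verify them in Steps 6--8.

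\step{Step 5: The motors.}
Fix a motor and drop its index. Its \emph{loop} consists of the gate $m$, the speed cell, the gate $r$ of that cell, and the wires between them. Suppose that the clutch is disengaged and that both gates listen to the inputs coming from the loop. Then the matrix of \eqref{first} on the loop generates an irreducible Markov chain. Let $\pi$ be its stationary distribution, and put
\[
\bar m=\sum_{i\in\text{loop}}\pi_iz_i,\qquad \kappa=\pi_{\rm clutch}/k .
\]
Whatever the gates listen to, \eqref{first} gives, for a disengaged speed cell with value $X$,
\begin{equation}\label{mean}
\dot{\bar m}=\kappa X-\beta(\hat Y-\hat P)_++\beta'(\hat\rho-\hat m)_+ .
\end{equation}
Here $\beta,\beta'>0$, and hats denote the signals at the input tips of the two gates. As long as the successive values of the speed cell lie in $(0,V]$, we have the following.
\begin{itemize}
\item[(M1)] $0\lesssim m\lesssim P$.
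\item[(M2)] If the clutch is disengaged and $\rho\le m-\frac12$, then all signals of the loop are $\approx m$, and $\dot{\bar m}\le\kappa X$.
\item[(M3)] If in addition $P\ge m+\frac12$, the loop listens only to itself. Then $\dot{\bar m}=\kappa X$, and all its velocities approach $\kappa X$ exponentially. We call such a motor \emph{free}.
\end{itemize}
All of this follows from (R1) and \eqref{mean}, except the lower bound in (M1). For that bound, suppose first that $\hat Y\ge\hat P$. Then $m\approx P\gtrsim0$, and all signals of the loop are $\gtrsim0$. This case includes all times with $\Phi\ge0$, because then $Y\gtrsim m+7$. If instead $\hat Y<\hat P$, then $m\approx Y\approx(r+m)/2$. So all signals of the loop are $\approx m$, and $\bar m$ increases by \eqref{mean}. Hence $\bar m\gtrsim0$ and $m\gtrsim0$ at all times.

The mean return time of the chain to the clutch is $T_L+O(1)$, where $T_L$ is the mean time spent on the long bar. This time is the same for all motors. On a half-infinite bar the chain has the reversible measure $(n_i)$ of infinite mass, so $T_L\to\infty$ as $L\to\infty$. For large $L$, the nine numbers $\kappa$ are therefore as small as we wish and lie within a factor $2$ of each other.

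\step{Step 6: Execution of an instruction.}
Phase $0$ starts at time $0$. Phase $n$ ends, and phase $n+1$ starts, when $m_{n\bmod8}$ reaches $S-1$. The \emph{age} of motor $b\in\Z_8$ in phase $n$ is $n-b$ modulo $8$. We shall prove the bounds
\begin{equation}\label{table}
\begin{array}{c|ccccc}
\text{age}&0&1&2&3&4,\dots,7\\\hline
m_b\in&[-\eta,S-1]&[S-\frac32,S+1]&[-\eta,S+1]&[-\eta,40]&[-\eta,\eta]
\end{array}
\end{equation}
Assume them for the moment, and put $a=n\bmod8$. They have two consequences.
\begin{itemize}
\item[(T1)] The expressions \eqref{strokes} belonging to a list $b\ne a$ are at most $-50$. At age $2$ this is due to the term $50-m_{b+1}$, and at the other ages to the range of $s$. For list $a$, the term $50-m_{a+1}$ is at least $49$ and has no effect.
\item[(T2)] At ages $0$ and $1$ we have $w_b\approx S-4$. At ages $3,\dots,6$ the minimum in \eqref{carrier} is at most $-\frac12$, so the gate $w_b$ listens to the ground.
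\end{itemize}
By (T1), a cell has $\rho\lesssim-20$ unless $0\le s\le100$ for one of its instructions in list $a$. Outside these intervals a disengaged cell stays disengaged, since $\Phi\lesssim X-15\le-4$. Its value is then exactly constant.

Assume also that motor $a$ is free throughout the phase, with speed $\eps=\kappa X\le V$. Consider an instruction of list $a$, with value and operand in the ranges given in Step 2. Assume that the carrier of its cell stays in $[-\eta,\eta]$. For a speed cell, assume that the stop cell of the same motor has a value within $1/10$ of $0$. For the stop cell of motor $*$, assume that this motor has $\kappa X\le\eps/100$.

We claim that the clutch switches exactly twice, both times with $\dot\Phi\ne0$. We also claim that the instruction is executed with an error of at most
\begin{equation}\label{error}
36\eta\ \text{ for the stop cell of motor }*,\qquad C\eps\ \text{ for all other cells,}
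\end{equation}
where \emph{$C$ does not depend on $L$}, provided that $V_0$ is small enough depending on $L$.

\emph{The ideal motion.} First neglect all errors and the term $k\dot y$. Then
\[
p=0,\qquad r=\min(s-20,80-s)_+,\qquad q=\min(\sigma_\bullet(s),f)_+ .
\]
The function $q$ is $1$-Lipschitz, nonincreasing on $[20,40]$ and nondecreasing on $[60,80]$. By \eqref{clutch}, the clutch engages at $s_1$ and disengages at $s_2$, where
\[
X'=X-q(s_1),\qquad s_1=35-X',\qquad s_2=65+X' .
\]
The new value is $X'+q(s_2)$. The solutions of these equations are:
\[
\begin{array}{l|cccc}
&q(s_1)&X'&q(s_2)&\text{new value}\\\hline
\text{add}&0&X&f&X+f\\
\text{halve}&X/2+2&X/2-2&2&X/2\\
\text{double}&2&X-2&X+2&2X\\
\text{skipped}&f_+&X-f_+&f_+&X
\end{array}
\]
In all cases $s_1\in[24,37.5]$ and $s_2\in[62.5,76]$. The slope of $\Phi$ as a function of $s$ lies in $[1,2]$ on $[20,40]$, and in $[-2,-1]$ on $[60,80]$. Elsewhere $|\Phi|\ge2$.

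\emph{Stability.} Suppose that the true $p,q,r$ differ from the ideal functions of $s$ by at most a small number $e$, and that $k|\dot y|\le2e$. By \eqref{clutch}, the first switch occurs within $4e$ of $s_1$ and produces an error of at most $6e$ in $X'$. If there is no further switch near $s_1$, the next one occurs within $10e$ of $s_2$. It leaves an error of at most $18e$ in the new value. These error bounds use the hypothesis only at the two switching times. By (R1), the hypothesis holds at all times with $e=2\eta$.

\emph{Velocities near a switch.} Consider one of the two \emph{windows} $|s-s_i|\le\frac12$, up to the time of a second switch in it, should there be one. There $|\Phi|\le2$, and hence $y>6$.

In the formulas for $r$ and $q$, delete each input that loses its comparison by at least $\frac14$ throughout the window, together with the tree that feeds it. The gates do not listen to these inputs. The contributions of all other instructions disappear, since they are at most $-20$. What remains of $r$ is the single term $s-20$ or $80-s$. For $q$ there are three possibilities. In the first window of a halving that is not skipped, only $39-s$ remains. In the second window of a doubling that is not skipped, only $s-61$ remains. In every other case, only constants, the operand and the carrier remain.

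The terms in $s$ come from motor $a$ and its mirror image, whose velocities approach $\pm\eps$. The operand comes from memory cells whose inputs $r$ and $p$ follow the ground. For the carrier there are four cases.
\begin{itemize}
\item For a memory cell, it is the ground.
\item For the stop cell of a motor in $\Z_8$, it follows the ground by (T2), since the age is $3$ or $6$.
\item For a speed cell, $y>6$ makes the gate $m$ listen to $P$. The gate $P$ listens to the ground, since $Z-1<-\frac12$.
\item For the stop cell of motor $*$, $y>6$ makes that motor free, and its speed is at most $\eps/100$.
\end{itemize}

A time of at least $1/(5\eps)$ passes between the start of the window and the start of its middle part $|s-s_i|\le\frac14$. Apply (M3), and then (R2) successively along the remaining wires and gates. In the middle part, all transients are $O(Ve^{-c/\eps})$ with some $c>0$. For small $V_0$ this is an arbitrarily small multiple of $\eps$. Hence $\dot p,\dot q,\dot r$ lie within $\eps/10$ of $\eps$ times their ideal slopes.

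In the first window these slopes are $0$, $q'$ and $1$, with $q'\in\{0,-1\}$. The quantity $2\dot y$ relaxes towards $\dot r+\dot p$ or $\dot r+\dot q$. Therefore
\[
2\dot y\ge(1+q')\eps-\tfrac3{10}\eps,\qquad
\dot\Phi=2\dot y-\dot p-\dot q\ge\eps/2 .
\]
Likewise, $\dot\Phi\le-\eps/2$ in the middle part of the second window. The estimate with $e=2\eta$ excludes switches outside the middle parts. So there are exactly two switches, and \eqref{regular} holds.

Finally, exclude the stop cell of motor $*$. In the middle parts, the clutch and all the rods just considered move with speed at most $2\eps$. These rods connect the inputs to the ground and to the bars of $\pm m_a$, and \emph{none of them is a long bar}. Thus (R1) allows us to take $e=C\eps/18$ at the switching times, with $C$ independent of $L$. This proves \eqref{error}.

\step{Step 7: Induction over the phases.}
Fix $L$ so large that the numbers $\kappa$ lie within a factor $2$ of each other and satisfy
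\begin{equation}\label{kappa}
C\kappa\le\alpha^6 .
\end{equation}
This fixes $N$. Then take $V_0$ sufficiently small.

Let $X_n$ be the value of the speed cell of motor $n\bmod8$ during phase $n$, and let $\eps_n=\kappa X_n$ be its speed. Let $E_{n+4}$ be the value of the master cell at the end of phase $n$. We prove \eqref{table} and the hypotheses of Step 6 together with
\begin{equation}\label{speeds}
0.99\,\alpha E_{j-1}\le E_j\le1.01\,\alpha E_{j-1},\qquad E_j/3\le X_j\le E_j .
\end{equation}
These inequalities imply
\begin{equation}\label{ratio}
\alpha/7\le\eps_j/\eps_{j-1}\le7\alpha .
\end{equation}
All the assertions hold initially. We suppose that they hold up to some time in phase $n$, and show that they persist.

\emph{The running motor.} The stop cell of a motor in $\Z_8$ is reset at age $3$ and receives $10$ at age $6$. By \eqref{error}, its value is within $1/10$ of $0$ after the first operation, and within $1/10$ of $10$ after the second. With (T2), this gives $|P_b-S|<1/10$ at ages $0$ and $1$. The motor of age $0$ is therefore free. It starts the phase in $[-\eta,\eta]$, so the duration of the phase lies between $S/(2\eps_n)$ and $2S/\eps_n$.

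\emph{The speeds.} By \eqref{kappa}, each instruction on the master cell or on a speed cell has an error of at most $\alpha^6E_n$. A sequence of halvings accumulates at most twice this error. This gives the first part of \eqref{speeds} for $j=n+4$. After the $9J$ halvings, the speed cell of motor $n+4$ has the value
\[
\alpha^9X_{n-4}\in[\,0.3\,\alpha E_{n+4},\ 1.1\,\alpha E_{n+4}\,],
\]
up to an error of at most $3\alpha^2E_{n+4}$. In particular, its value stays positive throughout. Adding $E_{n+4}/2$ gives the second part of \eqref{speeds}. When $n\equiv0\pmod 8$, the same computation applies to motor $*$. Its new speed then lies between $\eps_{n+4}/6$ and $7\alpha^4\eps_n$.

\emph{The positions.} By (M1), all motors satisfy $m_b\gtrsim0$. At ages $1$ and $2$ we have $m_b\lesssim P_b<S+\frac1{10}$. At age $1$ the motor starts at $S-1$, and it is free whenever $m_b\le S-\frac34$. So it stays $\gtrsim S-1$. At the end of age $2$ we have $m_{b+2}=S-1$, whence $w_b\approx0$ and $m_b<5$.

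During age $3$, \eqref{clutch} and \eqref{strokes} give $Z_b<32$, so $m_b<32$. At the end of that age, and during ages $4$ and $5$, we have $P_b\approx0$ and hence $m_b\approx0$. During ages $6$ and $7$, (M2), \eqref{ratio} and \eqref{alpha} bound the motor that will run in phase $j$ by
\[
m_b\lesssim\eps_j\Bigl(\frac{2S}{\eps_{j-2}}+\frac{2S}{\eps_{j-1}}\Bigr)\le28\,\alpha S<\eta .
\]
Thus \eqref{table} persists, also when the ages change.

Until the machine halts, motor $*$ has $P_*\approx0$ and $m_*\approx0$, except during item 7. There (M2) gives $m_*\lesssim14\alpha^4S<\eta/2$. Together with (T2), this verifies the hypotheses on the carriers in Step 6.

\emph{The memory.} By \eqref{error}, a reset leaves a value of modulus less than $1/50$. The subsequent additions therefore produce a correct bit, with an error of less than $1/10$. This also holds for the stop cell of motor $*$.

In phase $n$, the content of a counter is at most $I+n+1$, so its ideal value is at least $2^{-I-n}$. Exact halving and doubling preserve relative errors, and a counter receives at most two instructions in a phase. Its total relative error is therefore at most
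\[
\sum_{n\ge0}2^{I+n}\cdot2C\eps_n\le2CV_0\sum_{n\ge0}(14\alpha)^n<\frac1{10}
\]
for small $V_0$, uniformly in $I$. Hence all values and operands stay in the ranges of Step 2, and every step of the machine is performed correctly.

All outputs and values are bounded independently of $I$ and $n$. By (R1), all signals are then strictly smaller in modulus than a fixed $B$, and we choose $\lambda$ for this $B$ in Step 4. Condition \eqref{regular} was checked in Step 6. The durations of the phases tend to infinity, so the induction covers all times, unless the machine halts.

\step{Step 8: Conclusion.}
Let $I\notin\mathcal H$. All positions stay bounded, so all velocities tend to zero by Lemma \ref{lem:bounded}. The ground is at rest, while $m_0$ passes from $[-\eta,\eta]$ to $S-1$ infinitely often. Thus a relative position has no limit. During phase $n$ some agent has speed at least $\lambda\eps_n$. For $n\ge1$, the times in this phase satisfy
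\[
t\ge\frac{S}{2\eps_{n-1}}\ge\frac{\alpha S}{14\,\eps_n}.
\]
This proves (a).

Let $I\in\mathcal H$, and let $n$ be the phase in which the machine halts. Item 7 leaves the stop cell of motor $*$ with a value within $1/10$ of $10$. Its carrier is $m_*$, so $P_*>m_*+3$ and the motor is free. No instruction is addressed to the pod before phase $n+8$. During phase $n+7$ alone, $\bar m_*$ increases by at least
\[
\frac{\eps_{n+4}}6\cdot\frac S{2\eps_{n+7}}\ge\frac S{12(7\alpha)^3}>S .
\]
The signals $\rho$ and $\sigma$ never exceed $31$. From then on, both cells of the pod therefore have $p\approx q\approx r\approx m_*$ and remain disengaged. Motor $*$ stays free forever.

The signals of the pod stay within a bounded distance of $\bar m_*$, which is the situation allowed in Step 4. No wire leaves the pod, so Step 7 continues to apply to the rest of the network. The solution is therefore unique for all times. By (M3), the velocities in the loop of motor $*$ converge to a nonzero limit, while the ground stays at rest. This proves (b).
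\finproof

The complement of $\mathcal H$ is not recursively enumerable, so the theorem excludes more than a decision procedure. Take any effectively given sequence of sufficient conditions for consensus, or for cohesion, each of which can be confirmed by a finite computation from the initial datum. The computation may involve any finite piece of the trajectory. For the $k$ and $N$ of the theorem, infinitely many of the data in case (a) satisfy none of these conditions. In this sense the unpredictability discussed in \cite{H13,H14} extends from the value of the consensus to its existence. By embedding, the theorem also holds in every dimension greater than three.

The statement concerns the worst case. Our data have a mirror symmetry, parallel velocities and finely adjusted distances, and the number $N$ is very large. The ground and its mirror image have the same velocity and never listen to other agents, so the communication graph is never strongly connected. We make no claim about almost all initial data, about dimensions one and two, or about $k=1$.

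\end{document}
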